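# Sharp Constants for the Terminal Singularity of Linear Feedback in Problems with Fixed Terminal States

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Riccati feedback for a linear quadratic problem with a fixed terminal state blows up at the terminal time $T$. We ask how far this singularity can be reduced. For a controllable time-invariant system with $n$ states and $m<n$ independent inputs, consider the infimum of $\limsup_{s\to T}(T-s)\|BK(s)\|_*$, in the nuclear norm, over all gains $K$ that steer every state to the target. We bound it below by an explicit function of the controllability indices, and prove equality when $m\ge2$ or $n=2$. If the controls must be square-integrable, we find the infimum exactly when $\operatorname{rank}(B,AB)=n$, and within $7n$ when $m\ge2$. For the double integrator the two constants are $3+2\sqrt2$ and $4+2\sqrt3$. The second infimum is unchanged if the feedback must also reproduce the optimal control of a strictly feasible convex problem with integral quadratic constraints and approximate its Riccati response. For one input and $n\ge3$ we obtain only two-sided bounds, whose ratio is below $1.17$ for large $n$.

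**Key words.** linear quadratic control, fixed terminal state, singular gain, prescribed-time stabilization, controllability indices

**AMS subject classifications.** 49N10, 49N35, 93B52, 34D08

## 1. Introduction

A linear system with bounded coefficients has an invertible flow. Hence a linear feedback that brings all initial states to one target at one time must have an unbounded gain. This paper concerns the least possible growth of that gain. Consider the controllable system
$$\dot X(s)=AX(s)+Bu(s),\quad s\in[0,T],\qquad X(0)=x, \tag{1.1}$$
with constant $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$, and the convex functionals
$$J_i(u)=\int_0^T\big[\langle Q_iX,X\rangle+\langle R_iu,u\rangle\big]ds .$$

**Problem (CLQ).** Minimize $J_0(u)$ over $u\in L^2(0,T;\mathbb R^m)$, subject to $X(T)=y$ and finitely many constraints $J_i(u)\le c_i$, $i\ge1$.

Sun [9] solved this problem, also for time-varying systems, through a Riccati equation with infinite terminal value. The resulting gain can have a pole of high order. For $\ddot q=u$, target $0$ and minimum energy, the law is already
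$$u=-\frac{6q}{(T-s)^2}-\frac{4\dot q}{T-s}. \tag{1.2}$$

By a *gain* we mean a measurable, locally bounded $K:[0,T)\to\mathbb R^{m\times n}$. Let $\Phi_K$ solve $\dot\Phi_K=(A+BK)\Phi_K$, $\Phi_K(0)=I$. Call $K$ *steering* if $\Phi_K(s)\to0$ as $s\to T$, and *admissible* if also $K\Phi_K\in L^2(0,T)$. Its *residue* is
$$r(K)=\limsup_{s\to T}\,(T-s)\|BK(s)\|_*,$$
where $\|\cdot\|_*$ is the sum of the singular values. This norm measures the total gain over all input channels. For one input it equals the operator norm.

**Problem (G).** Determine $C_{\rm st}=\inf\{r(K):K\text{ steering}\}$ and $C_{\rm ad}=\inf\{r(K):K\text{ admissible}\}$.

Singular gains are the basic tool of prescribed-time stabilization; see Song, Wang, Holloway and Krstic [8], Chitour and Ushirobira [5], and Zhou [10]. For a chain of $n$ integrators, the standard choices in these designs grow at least like $(T-s)^{-n}$. In the other direction, Abdel Aal, Chen, Viola and Chen [1] show that a linear growth envelope of the closed loop must have infinite integral. Liouville's formula gives a little more, namely
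$$r(K)\ge D:=\sum_{i=1}^m\frac{\kappa_i(\kappa_i-1)}2,$$
where $\kappa_1\ge\dots\ge\kappa_m$ are the controllability indices (see Remark 3.4). We know of no earlier determination of either constant for a system with $\operatorname{rank}B<n$.

Our purpose is to find these constants. They are always at least $3.59D$. A steering gain with a simple pole has to amplify some solutions repeatedly before it can remove them. Each amplification uses up gain and takes time, and the solutions that wait must have been made small in advance. We prove a lower bound that accounts for both effects and, in the cases listed in the abstract, construct gains that match it.

Several ideas have precedents. In the time $-\log(T-s)$, our construction uses an exponentially small coupling to change Lyapunov exponents. This is Perron's effect, whose stabilizing form is studied by Izobov and Il'in [6, 7] and by Barabanov, Bykov and Ravcheev [3]. Prescribing a fundamental matrix and reading off the gain is the method of Abdelgalil and Georgiou [2], who follow Brockett. The geometric timing resembles the linear search problem of Beck and Newman [4], where the number $\omega$ below also occurs.

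Section 2 fixes coordinates, and Section 3 states the results. Section 4 proves the lower bound, Section 5 constructs the gains, and Section 6 deduces the theorems. Examples follow in Section 7.

## 2. Preliminaries

We write $|\cdot|$ for Euclidean and operator norms, and order symmetric matrices as quadratic forms. The standing assumption is:

**(H1)** The constant pair $(A,B)$ is controllable, and $\operatorname{rank}B=m<n$.

Put $p=n-m$ and $\mathcal R_d=\operatorname{range}(B,AB,\dots,A^{d-1}B)$. The controllability indices are determined by
$$\dim\mathcal R_{d+1}-\dim\mathcal R_d=\#\{i:\kappa_i>d\}.$$
Choose an orthonormal basis $\eta_1,\dots,\eta_p$ of $\mathcal R_1^\perp$ with $\eta_l\in\mathcal R_{d_l+1}\cap\mathcal R_{d_l}^\perp$. Up to order, the list $d_1,\dots,d_p$ is
$$1,\dots,\kappa_1-1,\ \ \dots,\ \ 1,\dots,\kappa_m-1,$$
and its sum is $D$.

Orthogonal changes of coordinates preserve $r(K)$. So we write $X=(q,v)$, with $q_l=\eta_l^\top X$ and $v\in\mathbb R^m$. Then $\dot q=A_{11}q+A_{12}v$, and the last $m$ rows of $A+BK$ can be assigned freely. From now on
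$$t=-\log(T-s),$$
and a prime denotes $d/dt$.

**Lemma 2.1.** *Along any trajectory of (1.1), the vector $Y=e^{(T-s)A_{11}}q$ satisfies*
$$Y_l'=e^{-d_lt}\zeta_l(t)v,\qquad l=1,\dots,p, \tag{2.1}$$
*with row vectors $\zeta_l(t)=\zeta_l+O(e^{-t})$ depending only on $(A,B)$. For each $d$, the rows $\zeta_l$ with $d_l=d$ are linearly independent.*

*Proof.* We have $Y'=e^{-t}\exp(e^{-t}A_{11})A_{12}v$. By induction,
$$\mathcal R_d=\operatorname{range}(A_{12},\dots,A_{11}^{d-2}A_{12})\times\mathbb R^m .$$
Thus the $l$th row of $A_{11}^iA_{12}$ vanishes for $i<d_l-1$. This gives (2.1), with $\zeta_l$ the $l$th row of $A_{11}^{d_l-1}A_{12}/(d_l-1)!$. A nontrivial relation among the $\zeta_l$ with $d_l=d$ would give a nonzero vector of $\mathcal R_{d+1}$ orthogonal to $\mathcal R_{d+1}$. ∎

**Lemma 2.2.** *If $K$ is admissible, then $|\Phi_K(s)|=O((T-s)^{1/2})$. If $r(K)<\infty$ and $|\Phi_K(s)|=O((T-s)^\sigma)$ with $\sigma>1/2$, then $K$ is admissible.*

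*Proof.* In the first case $\dot\Phi_K\in L^2$ and $\Phi_K(T^-)=0$, so the Cauchy–Schwarz inequality applies. In the second, $|K\Phi_K|=O((T-s)^{\sigma-1})$. ∎

For Problem (CLQ) we also need the hypotheses of [9].

**(H2)** $Q_i\in L^1$ and $R_i\in L^\infty$ are positive semidefinite, and $R_0$ is uniformly positive definite. Some control steers $x$ to $y$ and satisfies all integral constraints strictly.

We use two facts from [9, Theorems 3.1 and 3.4, Proposition 3.2]. First, let $0\le Q\in L^1$, let $R\in L^\infty$ be uniformly positive definite, and let $0<T_1\le T$. The Riccati equation with infinite value at $T_1$ has a unique solution $P$. The gain $K^*_{T_1}=-R^{-1}B^\top P$ generates, from each initial state, the control of least cost that reaches $0$ at $T_1$.

Second, under (H2) there is a multiplier $\lambda^*\ge0$ such that, with $Q=Q_0+\sum\lambda_i^*Q_i$ and $R=R_0+\sum\lambda_i^*R_i$, the optimal feedback of [9] is
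$$u=u^*(s)+K^*_T(s)\big(X-X^*(s)\big). \tag{2.2}$$
Here $(X^*,u^*)$ is the optimal pair of Problem (CLQ).

## 3. Main results

Define
$$F=\min_{\gamma>\kappa_1-1}\ \gamma\Big(1+\prod_{i=1}^m\prod_{d=1}^{\kappa_i-1}\frac{\gamma}{\gamma-d}\Big),\qquad 
\omega=\min_{z>0}\frac{1+e^z}{z}=3.5911\ldots$$
The number $\omega$ solves $\omega\log\omega=\omega+1$. Since $\gamma/(\gamma-d)\ge e^{d/\gamma}$, we have $F\ge\omega D$.

**Theorem 3.1.** *Let (H1) hold. Then $C_{\rm st}\ge F$. If $m\ge2$ or $n=2$, then $C_{\rm st}=F$.*

**Theorem 3.2.** *Let (H1) hold. Then $C_{\rm ad}\ge F+n/2\ge\omega D+n/2$. Moreover:*

*(i) If $\operatorname{rank}(B,AB)=n$, then*
$$C_{\rm ad}=\frac m2+\min_{\rho>1}\Big\{\frac{2\rho}{\rho-1}+\frac32\big(\rho+\rho^2+\dots+\rho^{n-m}\big)\Big\}.$$

*(ii) If $m\ge2$, then $C_{\rm ad}\le\omega D+7n$.*

*(iii) If $m=1$, then $\frac\omega2n(n-1)\le C_{\rm st}\le C_{\rm ad}\le\frac{e^2+1}4n^2+O(n)$, with an absolute implied constant.*

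The next result shows that $C_{\rm ad}$ is the exact limit to which the singularity of (2.2) can be reduced.

**Theorem 3.3.** *Let (H1)–(H2) hold.*

*(i) If an affine law $u=K(s)X+u_0(s)$ takes every initial state to $y$ with a square-integrable control, then $r(K)\ge C_{\rm ad}$.*

*(ii) For each $\varepsilon>0$ there is such a law with $r(K)<C_{\rm ad}+\varepsilon$ whose control, from any initial state $\tilde x$, is within $\varepsilon|\tilde x-x|$ in $L^2$ of the control generated by (2.2). In particular, from $x$ it generates the optimal control of Problem (CLQ).*

**Remark 3.4.** For a steering gain, (2.1) gives $Y_l=O((T-s)^{d_l})$, so $\det\Phi_K=O((T-s)^D)$. Liouville's formula then yields the bound $r(K)\ge D$ quoted above. If the operator norm replaces the nuclear norm, each infimum decreases by a factor of at most $m$.

## 4. The lower bound

**Proposition 4.1.** *Let $K$ be steering, with $|\Phi_K(s)|=O((T-s)^\sigma)$ for some $\sigma\ge0$. Then $r(K)\ge n\sigma+F$. If $\kappa_1=2$, then*
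$$r(K)\ge m\sigma+\min_{\rho>1}\Big\{\frac{2\rho}{\rho-1}+(1+\sigma)\sum_{k=1}^p\rho^k\Big\}. \tag{4.1}$$

We use three standard facts about a positive definite matrix $H$:

- $(\log\det H)'=\operatorname{tr}(H^{-1}H')$;
- $\det(H\pm y^\top y)=(1\pm yH^{-1}y^\top)\det H$ for a row $y$;
- $Z^\top Z\le CH$ implies $ZH^{-1}Z^\top\le CI$.

*Proof.* Let $r(K)<c<\infty$. The matrix $\Phi(t)=\Phi_K(T-e^{-t})$ solves $\Phi'=M\Phi$, where $M=e^{-t}(A+BK)$. Choose $t_*\ge1$ such that $\|M\|_*\le c$ for $t\ge t_*$. Let $M_+$ be the positive part of $(M+M^\top)/2$, and put
$$g(t)=\int_{t_*}^t\operatorname{tr}M_+,\qquad\gamma=\limsup_{t\to\infty}g(t)/t\in[0,c].$$
Since $2\operatorname{tr}M_+-\operatorname{tr}M=\|(M+M^\top)/2\|_*\le c$,
$$-\log\det\Phi(t)\le ct-2g(t)+O(1). \tag{4.2}$$

Let $\tau\to\infty$ along a sequence with $g(\tau)/\tau\to\gamma$. Below, constants $C$ are independent of $\tau$ and of $t\ge\tau$. The symbol $o(t)$ denotes a quantity whose ratio to $t$ tends to zero as $\tau\to\infty$, uniformly in $t\ge\tau$. In particular,
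$$g(t)-g(\tau)\le\gamma(t-\tau)+o(t).$$

*Step 1: two bounds for a Gramian.* Set
$$Z(t)=\Phi(t)\Phi(\tau)^{-1},\qquad W(t)=I+\int_\tau^tZ^\top Z .$$
For $|t-t'|\le1$ we have $|Z(t)\xi|\le e^c|Z(t')\xi|$. Hence $Z^\top Z\le CW$.

Fix $t$ and consider $G=Z^\top Z+W/t$ on $[\tau,t]$. We have $G'\le Z^\top(2M_++I/t)Z$ and $ZG^{-1}Z^\top\le I$, so
$$(\log\det G)'\le2\operatorname{tr}M_++n/t.$$
Since $G(\tau)=(1+1/t)I$ and $W(t)\le tG(t)$, integration gives
$$\tfrac12\log\det W(t)\le\gamma(t-\tau)+o(t). \tag{4.3}$$
Also, $\Phi(\tau)^\top W(t)\Phi(\tau)\le Cte^{-2\sigma\tau}I$. With (4.2), this gives
$$\tfrac12\log\det W(t)\le(c-2\gamma-n\sigma)\tau+o(t). \tag{4.4}$$

*Step 2: removal times.* Take the coordinate $Y_l$ of each column of $Z(t)$, and multiply the resulting row by $\tau^{-1}e^{d_lt}$. Call this row $y_l(t)$. By Lemma 2.1,
$$y_l'=d_ly_l+w_l,\qquad w_l^\top w_l\le C\tau^{-2}Z^\top Z,\qquad y_l^\top y_l\le Ce^{2d_lt}Z^\top Z. \tag{4.5}$$
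Since $K$ is steering, we may integrate (2.1) from $t$ to $\infty$ and obtain
$$|y_l(t)\Phi(\tau)|\le Ce^{-\sigma t}. \tag{4.6}$$
For $S\subset\{1,\dots,p\}$ and $l\in S$, define
$$H_S=W+\sum_{i\in S}y_i^\top y_i,\qquad \pi_l^S=y_lH_S^{-1}y_l^\top\in[0,1).$$
By (4.5) and Cauchy–Schwarz, $|w_lH_S^{-1}y_l^\top|\le C/\tau$. Therefore
$$\big(\tfrac12\log\det H_S\big)'\ge\sum_{l\in S}d_l\pi_l^S-C/\tau. \tag{4.7}$$

Start with $t_0=\tau$ and $S_0=\{1,\dots,p\}$. Let $t_k$ be the first time $t\ge t_{k-1}$ at which $\pi_l^{S_{k-1}}(t)\le1-1/\tau$ for some $l\in S_{k-1}$. Choose one such index $l_k$ and put $S_k=S_{k-1}\setminus\{l_k\}$. Each removal decreases $\log\det H_S$ by at most $\log\tau$.

The rows $\tau e^{-d_l\tau}y_l(\tau)$ converge to an orthonormal family. Since $W(\tau)=I$, the determinant of $H_{S_0}(\tau)$ is at least the Gram determinant of the $y_l(\tau)$. Thus
$$\tfrac12\log\det H_{S_0}(\tau)\ge D\tau-C\log\tau .$$
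Integrating (4.7) between removals, we find
$$\tfrac12\log\det H_{S_k}(t)\ge\sum_{i\le k}d_{l_i}t_i+t\sum_{l\in S_k}d_l-C(t/\tau+\log\tau) \tag{4.8}$$
for $t$ from $t_k$ up to the next removal. For fixed $\tau$, (4.6) and the boundedness of $\Phi$ show that $|H_S(t)|=O(t)$. So (4.8) forces all of $t_1,\dots,t_p$ to be finite when $\tau$ is large.

*Step 3: the removals cannot be early.* By (4.5),
$$\det H_S\le\det W\prod_{l\in S}(1+y_lW^{-1}y_l^\top)\le C\det W\prod_{l\in S}e^{2d_lt}.$$
Comparison with (4.8) at $t=t_k$ gives
$$\sum_{i\le k}d_{l_i}t_i\le\tfrac12\log\det W(t_k)+o(t_k). \tag{4.9}$$
For $k=p$, this and (4.4) imply $t_p=O(\tau)$. Pass to a subsequence on which the order of removal is fixed and $t_k/\tau\to r_k\ge1$. Relabel so that $l_k=k$. From (4.3), (4.4) and (4.9),
$$\sum_{i\le k}d_ir_i\le\gamma(r_k-1)\quad(1\le k\le p),\qquad\sum_{i\le p}d_ir_i\le c-2\gamma-n\sigma. \tag{4.10}$$
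The first inequalities force $\gamma>d_k$ for all $k$, that is, $\gamma>\kappa_1-1$.

Put $s_k=\gamma+\sum_{i\le k}d_ir_i$. Then $s_k\le\gamma r_k$, so $s_k-s_{k-1}=d_kr_k\ge d_ks_k/\gamma$. It follows that
$$r_k\ge\frac{s_k}\gamma\ge\prod_{i\le k}\frac\gamma{\gamma-d_i}. \tag{4.11}$$
The last inequality in (4.10) now gives $c\ge n\sigma+\gamma+s_p\ge n\sigma+F$. Letting $c\downarrow r(K)$ proves the first assertion.

*Step 4: the case $\kappa_1=2$.* Here every $d_l$ equals $1$. Define
$$\widetilde W(t)=e^{-2\sigma(t-\tau)}I+\int_\tau^te^{-2\sigma(t-t')}Z(t')^\top Z(t')\,dt',\qquad\widetilde H=\widetilde W+\sum_{l=1}^py_l^\top y_l .$$
As in Step 1, $Z^\top Z\le C\widetilde W$. Since $\widetilde H\le H_{S_0}$ and $H_{S_k}\le H_{S_0}$, for $t_k<t<t_{k+1}$ we have
$$\begin{aligned}\sum_{l=1}^py_l\widetilde H^{-1}y_l^\top&\ge n-\operatorname{tr}(H_{S_0}^{-1}W)\ge n-\operatorname{tr}(H_{S_k}^{-1}W)\\&=\sum_{l\in S_k}\pi_l^{S_k}\ge(p-k)(1-1/\tau).\end{aligned}$$
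Differentiating as in (4.7), we get on this interval
$$\big(\tfrac12\log\det(e^{2\sigma t}\widetilde H)\big)'\ge(1+\sigma)(p-k)-C/\tau .$$
At $\tau$, the function being differentiated is at least $(n\sigma+p)\tau-o(\tau)$. At $t_p$ it is therefore at least
$$m\sigma\tau+(1+\sigma)\sum_{k=1}^pt_k-o(\tau).$$
On the other hand, (4.6) gives $\Phi(\tau)^\top e^{2\sigma t}\widetilde H(t)\Phi(\tau)\le CtI$. By (4.2), the value at $t_p$ is at most $(c-2\gamma)\tau+o(\tau)$. Thus
$$c\ge2\gamma+m\sigma+(1+\sigma)\sum_{k=1}^pr_k.$$
With $\rho=\gamma/(\gamma-1)$, we have $\gamma=\rho/(\rho-1)$, and (4.11) gives $r_k\ge\rho^k$. This proves (4.1). ∎

## 5. Construction of gains

We prescribe the $v$-components of $n$ solutions and recover the gain from them. Of these solutions, $m-1$ decay steadily. The other $p+1$ take turns carrying a pulse.

Fix $\sigma,\delta>0$ and $p$-periodic sequences $\rho_j>1$, $\alpha_j>0$, $\beta_j>0$, with $\max\alpha_j=\kappa_1-1$. Let $c$ satisfy
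$$(c-\sigma)(1-1/\rho_j)>2\alpha_j+\beta_j\quad\text{for all }j. \tag{5.1}$$
In particular, $c>\sigma$ and $c>\kappa_1$. Only large $j$ will be used. Implied constants may depend on these parameters but not on $j$.

*Times.* Put $b_0=1$ and $b_j=\rho_jb_{j-1}$, and define $a_j$ by
$$2c(b_j-a_j)=(c-\sigma)(b_j-b_{j-1})-\beta_jb_j. \tag{5.2}$$
Then $a_j>b_{j-1}$ and $c(b_j-a_j)>\alpha_jb_j$. By periodicity there is $\varepsilon>0$ such that on $I_j=[a_j-2\varepsilon b_j,\,a_j+2\varepsilon b_j]$,
$$t\ge b_{j-1}+\varepsilon b_j,\qquad c(b_j-t)\ge(\alpha_j+\varepsilon)b_j. \tag{5.3}$$

*Envelopes.* Let $\ell_j=\sqrt{b_j}$, and introduce the windows
$$E_{j,d}=[b_j-d\ell_j,\ b_j-(d-1)\ell_j],\qquad1\le d<\kappa_1 .$$
Let $\log\psi_j$ be continuous and piecewise linear, with value $-\sigma b_j$ at $b_j$. Its slope is $c$ to the left of the windows, $d$ on $E_{j,d}$, and $-c$ to the right of $b_j$. Thus
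$$\log\psi_j(t)=-\sigma b_j-c|t-b_j|+O(\ell_j). \tag{5.4}$$
Put $\varphi_j=\chi_j\psi_j$, where $\chi_j=1$ on $[a_j-\varepsilon b_j,\ a_{j+1}+\varepsilon b_{j+1}]$ and $\chi_j$ falls linearly to $0$ within distance $1$ of this interval.

*Pulses.* Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. If $m\ge2$, let $\Omega(t)$ be the rotation through the angle $\delta t$ in the first two coordinates. If $m=1$, let $\Omega=1$. The pulses are
$$z_j=\varphi_j\,(\Omega e_1+\xi_j),$$
where the corrections $\xi_j$ are Lipschitz, are supported in the windows, and satisfy $\|\xi_j\|_\infty+\|\xi_j'\|_\infty\to0$. Define the moment vector $\mu(z)\in\mathbb R^p$ by
$$\mu_l(z)=\int e^{-d_lt}\zeta_l(t)z(t)\,dt .$$

Finally, take a basis $f_0,\dots,f_p,\tilde f_2,\dots,\tilde f_m$ of the rows of length $n$. Extend the $f_j$ by $f_{j+p+1}=\pm f_j$, with a fixed sign, and form the $p\times n$ matrices
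$$\mathcal M_j=\sum_{i\ge j}\mu(z_i)f_i .$$

**Lemma 5.1.** *Suppose that for all large $j$:*

*(a) the rows of $\mathcal M_j$, together with $f_{j-1}$, span the same space as $f_0,\dots,f_p$;*

*(b) there is a row $w_j$ such that*
$$w_j\mathcal M_j=f_j-\theta_jf_{j-1},\qquad|w_j|\le e^{(\sigma+\alpha_j)b_j+o(b_j)},\qquad\theta_j=e^{-\beta_jb_j+o(b_j)} .$$

*Then there is a gain with $r(K)\le c+(m-1)\sigma+2\delta$ and $|\Phi_K(s)|=O((T-s)^{\sigma'})$ for every $\sigma'<\sigma$.*

*Proof.* For a large $j_0$ and $t\ge b_{j_0}$, define an $m\times n$ matrix $V$ and a $p\times n$ matrix $\mathbf Y$ by
$$V=\sum_{j\ge j_0}z_jf_j+e^{-\sigma t}\sum_{i=2}^m\Omega e_i\tilde f_i,\qquad\mathbf Y_l(t)=-\int_t^\infty e^{-d_lt'}\zeta_l(t')V(t')\,dt' .$$
Their columns satisfy (2.1). By (5.4), both are $O(e^{-\sigma't})$ for $0\le\sigma'<\sigma$. We claim that $V'=LV+N\mathbf Y$ almost everywhere, with
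$$L=\Omega'\Omega^\top+\Omega\operatorname{diag}(k,-\sigma,\dots,-\sigma)\Omega^\top+o(1),\qquad|k|\le c+o(1),\qquad N=o(1). \tag{5.5}$$

Between $I_j$ and $I_{j+1}$, only the $j$th pulse is present, and $\varphi_j=\psi_j$. There $V$ is the invertible matrix
$$(\Omega+\xi_je_1^\top)\operatorname{diag}(\psi_j,e^{-\sigma t},\dots,e^{-\sigma t})$$
multiplied on the right by a constant matrix. So (5.5) holds with $k=\psi_j'/\psi_j$ and $N=0$.

On $I_j$ the corrections vanish, and the rows of $\Omega^\top V$ are
$$U_1=\varphi_{j-1}f_{j-1}+\varphi_jf_j,\qquad U_i=e^{-\sigma t}\tilde f_i\quad(i\ge2).$$
The part of pulse $j-1$ after $t$ has $L^1$ norm at most $\psi_{j-1}(t)/c$. The part of pulse $j$ before $t$ has $L^1$ norm at most $\psi_j(t)/c$. Therefore
$$-\mathbf Y=\mathcal M_j+O(\psi_{j-1})f_{j-1}+O(\psi_j)f_j+\sum_{i\ge2}O(1)U_i, \tag{5.6}$$
where the $O$-terms are columns. By (5.3), (5.4) and (b),
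$$|w_j|\psi_j\to0\quad\text{uniformly on }I_j. \tag{5.7}$$
Multiply (5.6) by $w_j$ and divide by the coefficient $1+o(1)$ of $f_j$. We find a scalar
$$\tilde\theta=(1+o(1))\theta_j+O(|w_j|\psi_{j-1})$$
such that $\hat f=f_j-\tilde\theta f_{j-1}$ is a combination of $U_2,\dots,U_m$ and the rows of $\mathbf Y$, with coefficients $O(|w_j|)$. Substituting $f_j=\tilde\theta f_{j-1}+\hat f$ in $U_1$ and in $U_1'$ gives
$$U_1=(\varphi_{j-1}+\tilde\theta\varphi_j)f_{j-1}+\varphi_j\hat f,\qquad U_1'=(\varphi_{j-1}'+\tilde\theta\varphi_j')f_{j-1}+\varphi_j'\hat f .$$

Put $\Sigma=\psi_{j-1}+\theta_j\psi_j$. By (5.2) and (5.4),
$$\log(\theta_j\psi_j/\psi_{j-1})=2c(t-a_j)+o(b_j)\quad\text{on }I_j.$$
So each summand of $\Sigma$ is $o(\Sigma)$ wherever its cutoff differs from $1$. By (5.7), also $(\tilde\theta-\theta_j)\psi_j=o(\Sigma)$. Using $|\varphi_j'|\le(c+1)\psi_j$, we conclude that
$$\varphi_{j-1}+\tilde\theta\varphi_j=(1+o(1))\Sigma,\qquad\varphi_{j-1}'+\tilde\theta\varphi_j'=c(\theta_j\psi_j-\psi_{j-1})+o(\Sigma).$$
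Let $k$ be the second quantity divided by the first. Then $|k|\le c+o(1)$ and
$$U_1'=kU_1+(\varphi_j'-k\varphi_j)\hat f .$$
By (5.7), the last term is a combination of $U_2,\dots,U_m$ and the rows of $\mathbf Y$ with coefficients $o(1)$. Since $U_i'=-\sigma U_i$ for $i\ge2$, this proves (5.5).

Choose $K$ so that the closed loop reads $v'=Lv+NY$ for $t\ge b_{j_0}$. Put $K=0$ at earlier times and at the isolated corners of $V$. Then $(T-s)\|BK\|_*=\|L\|_*+o(1)$ away from these corners. As $\|\Omega'\Omega^\top\|_*\le2\delta$, the bound on $r(K)$ follows.

The columns of $\binom{\mathbf Y}{V}$ are closed-loop solutions in the coordinates $(Y,v)$. At $t=b_j$, the rows of $V$ span the same space as $f_j,\tilde f_2,\dots,\tilde f_m$. Modulo this space, $\mathbf Y=-\mathcal M_{j+1}$. By (a), the $n$ solutions are independent, so $\Phi_K$ has the stated decay. ∎

With two inputs, the slow rotation lets us prescribe every moment of a pulse at negligible cost in gain.

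**Proposition 5.2.** *Let $m\ge2$, $\sigma>0$, $\rho_1,\dots,\rho_p>1$ and $\Pi=\rho_1\cdots\rho_p$. For every*
$$\bar c>m\sigma+\max_l\frac{(\Pi+1)d_l+(\Pi-1)\sigma}{1-1/\rho_l} \tag{5.8}$$
*there is a gain with $r(K)\le\bar c$ and $|\Phi_K(s)|=O((T-s)^{\sigma'})$ for all $\sigma'<\sigma$.*

*Proof.* Extend $d_l$, $\rho_l$ and the standard basis $\mathbf e_l$ of $\mathbb R^p$ periodically. Take
$$\alpha_j=d_j,\qquad\beta_j=(\sigma+d_j)(\Pi-1),\qquad f_{j+p+1}=-f_j.$$
By (5.8), we can satisfy (5.1) with $c+(m-1)\sigma+2\delta\le\bar c$. Put $\nu_j=e^{-(\sigma+d_j)b_j}$. We shall choose $\xi_j$ so that
$$\mu(z_j)=\nu_j\mathbf e_j+\nu_{j+p+1}\mathbf e_{j+p+1}. \tag{5.9}$$

Fix $j$, and let $\Lambda_d=\max_te^{-dt}\psi_j(t)\ge e^{-(\sigma+d)b_j}$. The function $e^{-dt}\varphi_j(t)/\Lambda_d$ equals $1$ on $E_{j,d}$ and is at most $e^{-\operatorname{dist}(t,E_{j,d})}$ elsewhere.

Divide the $l$th equation of (5.9) by $\Lambda_{d_l}$. The right side becomes $O(1)$. So does the contribution of $\varphi_j\Omega e_1$, because the integral of $\Omega e_1$ over any interval has norm at most $2/\delta$.

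Take $\xi_j=\sum_dh_dx_d$, where $h_d$ is the tent function of height $1$ on $E_{j,d}$ and $x_d\in\mathbb R^m$. Its contribution to the $l$th equation is
$$\tfrac12\ell_j\,\zeta_lx_{d_l}+O\big(\max_d|x_d|\big).$$
The linear map $(x_d)_d\mapsto(\zeta_lx_{d_l})_l$ is onto $\mathbb R^p$ by Lemma 2.1. Its perturbations of size $O(1/\ell_j)$ therefore have uniformly bounded right inverses for large $j$. Hence (5.9) has a solution with $x_d=O(1/\ell_j)$, and $\xi_j,\xi_j'\to0$ uniformly.

By (5.9), the series for $\mathcal M_j$ telescopes:
$$\mathcal M_j=\sum_{i=j}^{j+p}\nu_i\mathbf e_if_i .$$
One row is $\nu_jf_j-\nu_{j+p}f_{j-1}$, and the others are $\nu_if_i$ with $j<i<j+p$. Thus (a) holds. Condition (b) holds with $w_j=\mathbf e_j^\top/\nu_j$ and $\theta_j=\nu_{j+p}/\nu_j=e^{-\beta_jb_j}$. Apply Lemma 5.1. ∎

With one input there is no rotation, and we use uncorrected pulses.

**Proposition 5.3.** *Let $m=1$, $\sigma>0$ and $\rho>1$. The conclusion of Proposition 5.2 holds for every*
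$$\bar c>\sigma+\frac{2(n-1)\rho}{\rho-1}+\sum_{i=1}^{n-1}(\sigma+n-i)\rho^i. \tag{5.10}$$

*Proof.* We may take $d_l=l$ and, after changing signs of the $\eta_l$, $\zeta_l>0$. Put
$$S=\sum_{i=0}^{p-1}(\sigma+p-i)\rho^i .$$
Take $\rho_j=\rho$, $\alpha_j=p$, $\beta_j=(\rho-1)S$, $\xi_j=0$ and $f_{j+p+1}=(-1)^pf_j$. By (5.10), we can satisfy (5.1) with $c+2\delta\le\bar c$.

By (5.4), $\mu_l(z_i)=e^{-(\sigma+l)b_i+o(b_i)}$. Grouping indices modulo $p+1$, we get
$$\mathcal M_j=\sum_{i=j}^{j+p}\bar\mu_if_i,$$
where the column $\bar\mu_i$ has the same entrywise asymptotics as $\mu(z_i)$.

Let $\Delta_j=\det(\bar\mu_j,\dots,\bar\mu_{j+p-1})$. By the rearrangement inequality, the antidiagonal term of this determinant exceeds every other term in modulus by a factor exponential in $b_j$. So $\Delta_j$ has constant sign for large $j$, and
$$|\Delta_j|=e^{-Sb_j+o(b_j)}.$$
Since $f_{j+p}=(-1)^pf_{j-1}$ and $\Delta_j\ne0$, condition (a) holds.

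Let $w_j$ be the first row of $(\bar\mu_j,\dots,\bar\mu_{j+p-1})^{-1}$. Again by rearrangement, each cofactor of the first column has modulus at most
$$\exp\Big(-\sum_{i=1}^{p-1}(\sigma+p-i)b_{j+i}+o(b_j)\Big).$$
Hence $|w_j|\le e^{(\sigma+p)b_j+o(b_j)}$. Cramer's rule gives $w_j\bar\mu_{j+p}=(-1)^{p-1}\Delta_{j+1}/\Delta_j$. Therefore
$$w_j\mathcal M_j=f_j-(\Delta_{j+1}/\Delta_j)f_{j-1},$$
which is (b). Apply Lemma 5.1. ∎

## 6. Proofs of Theorems 3.1–3.3

The right sides of (5.8) and (5.10) are continuous in $\sigma$. Letting $\sigma\downarrow0$, we see that their values at $0$ bound $C_{\rm st}$ from above, for $m\ge2$ and $m=1$ respectively. Letting $\sigma\downarrow1/2$ and using Lemma 2.2, we see that their values at $1/2$ bound $C_{\rm ad}$.

**Proof of Theorem 3.1.** The lower bound is Proposition 4.1 with $\sigma=0$. If $m\ge2$, take $\rho_l=\gamma/(\gamma-d_l)$ in (5.8). Then $1-1/\rho_l=d_l/\gamma$, so the bound at $\sigma=0$ is $\gamma(1+\Pi)$. Its minimum over $\gamma$ is $F$. If $n=2$, take $\rho=\gamma/(\gamma-1)$ in (5.10). The bound is $2\gamma+\rho=\gamma(1+\rho)$, whose minimum is again $F$. ∎

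**Proof of Theorem 3.2.** The lower bounds for $C_{\rm ad}$ follow from Lemma 2.2 and Proposition 4.1 with $\sigma=1/2$.

(i) Here $\kappa_1=2$ and all $d_l=1$. With $\rho_l=\rho$, the right side of (5.8) is
$$m\sigma+\frac{2\rho}{\rho-1}+(1+\sigma)\sum_{k=1}^p\rho^k,$$
which matches (4.1). If $m=1$, then $n=2$, and (5.10) gives the same expression.

(ii) Put $E=D+p/2$ and $\rho_l=\omega^{(d_l+1/2)/E}$, so that $\Pi=\omega$. At $\sigma=1/2$, the numerator in (5.8) is at most $(\omega+1)(d_l+1/2)$. Using $(1-e^{-z})^{-1}\le1+1/z$ and $\omega\log\omega=\omega+1$, we obtain
$$C_{\rm ad}\le\frac m2+(\omega+1)\Big(\kappa_1-\frac12\Big)+\omega E\le\omega D+7n .$$

(iii) Here $D=n(n-1)/2$, so the first inequality follows from Theorem 3.1. Take $\rho=1+2/n$ in (5.10). Since $\rho^i\le e^{2i/n}$,
$$C_{\rm ad}\le n^2+n^2\int_0^1(1-z)e^{2z}dz+O(n)=\frac{e^2+1}4n^2+O(n).\qquad∎$$

**Proof of Theorem 3.3.** (i) Subtracting the closed-loop trajectories from two initial states shows that $K$ is admissible.

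(ii) Let $Q,R$ be the weights in (2.2). For $T/2<T_1\le T$, let $\Phi_{T_1}$ be the fundamental matrix of the Riccati gain $K^*_{T_1}$. Put $U_{T_1}=K^*_{T_1}\Phi_{T_1}$, extended by zero to $[0,T]$.

We first show that $U_{T_1}\to U_T$ in $L^2$ as $T_1\uparrow T$. Fix $\xi\in\mathbb R^n$. The control $U_T\xi$ produces the state $\Phi_T(T_1)\xi$ at time $T_1$, and this state tends to $0$. By controllability it can be cancelled by a correction supported in $[0,T/2]$ whose $L^2$ norm tends to $0$. So the optimal cost for the horizon $T_1$ is at most that for $T$, plus $o(1)$.

The extended control $U_{T_1}\xi$ also reaches $0$ at $T$, with no further cost. By the optimality of $U_T\xi$, its excess cost is at least a fixed positive multiple of $\|(U_{T_1}-U_T)\xi\|_{L^2}^2$. This proves the convergence.

Now fix $T_1<T$ with $\|U_{T_1}-U_T\|_{L^2}<\varepsilon/2$, and an admissible $K_0$ with $r(K_0)<C_{\rm ad}+\varepsilon$. For $T_2<T_1$, let $K=K^*_{T_1}$ on $[0,T_2)$ and $K=K_0$ on $[T_2,T)$. Then $K$ is admissible and $r(K)=r(K_0)$. On $[T_2,T)$,
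$$K\Phi_K=K_0\Phi_{K_0}\,\Phi_{K_0}(T_2)^{-1}\Phi_{T_1}(T_2).$$
As $T_2\uparrow T_1$, the inverse stays bounded and $\Phi_{T_1}(T_2)\to0$. Hence $K\Phi_K\to U_{T_1}$ in $L^2$, and we can arrange $\|K\Phi_K-U_T\|_{L^2}<\varepsilon$.

The law $u=u^*+K(X-X^*)$ takes every $\tilde x$ to $y$ with the control $u^*+K\Phi_K(\tilde x-x)$. The law (2.2) generates $u^*+U_T(\tilde x-x)$. This proves (ii). ∎

## 7. Examples

**Example 7.1.** For the double integrator, and for every other controllable system with $n=2$ and $m=1$,
$$C_{\rm st}=\min_{\gamma>1}\Big(2\gamma+1+\frac1{\gamma-1}\Big)=3+2\sqrt2,$$
$$C_{\rm ad}=\frac12+\min_{\rho>1}\Big(\frac{2\rho}{\rho-1}+\frac{3\rho}2\Big)=4+2\sqrt3 .$$
So the response of (1.2) from time $0$ can be approximated arbitrarily well by admissible gains with $|K(s)|\le7.47/(T-s)$ near $T$. No admissible gain satisfies $|K(s)|\le7.46/(T-s)$ near $T$.

**Example 7.2.** For a point mass $\ddot q=u$ in $\mathbb R^3$, Theorem 3.2(i) gives
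$$C_{\rm ad}=\frac32+\min_{\rho>1}\Big\{\frac{2\rho}{\rho-1}+\frac32(\rho+\rho^2+\rho^3)\Big\}\approx17.63 .$$
Using the same scalar law on each axis requires at least $3(4+2\sqrt3)\approx22.39$. Coupling the axes therefore lowers the total gain, although their dynamics are independent.

**Example 7.3.** For the triple integrator, Theorem 3.1 and (5.10) give $14.66<C_{\rm st}<15.83$. If a separate single integrator with its own input is added, the indices become $(3,1)$ and
$$C_{\rm st}=\min_{\gamma>2}\gamma\Big(1+\frac{\gamma^2}{(\gamma-1)(\gamma-2)}\Big)\approx14.66 .$$

## 8. Conclusions

For time-invariant systems with at least two independent inputs, or with two states, the infimum of the residues of steering gains is given by a formula in the controllability indices. The corresponding constant for square-integrable controls marks the limit of improvement for the feedback in Problem (CLQ), and we have evaluated it when $\operatorname{rank}(B,AB)=n$. We have not determined $C_{\rm st}$ for one input and $n\ge3$, or $C_{\rm ad}$ for $\kappa_1\ge3$; in those cases Theorem 3.2 gives two-sided bounds. The gains constructed here use exact knowledge of $(A,B)$, and no robustness is claimed for them. The lower bounds apply to every linear state feedback, robust or not.

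## References

[1] O. F. Abdel Aal, J. Chen, J. Viola and Y. Chen, *Fundamental limits of prescribed-time regulation: gain budgets, accuracy frontiers, and arrival costs*, arXiv:2610.17484.

[2] M. Abdelgalil and T. T. Georgiou, *Collective steering in finite time: controllability on* $\mathrm{GL}^+(n,\mathbb R)$, arXiv:2411.18766.

[3] E. A. Barabanov, V. V. Bykov and A. V. Ravcheev, *On the anti-Perron effect in the class of linear exponentially decaying perturbations*, International Workshop QUALITDE, 2025.

[4] A. Beck and D. J. Newman, *Yet more on the linear search problem*, Israel J. Math. 8 (1970), 419–429.

[5] Y. Chitour and R. Ushirobira, *Stabilization for a perturbed chain of integrators in prescribed time*, arXiv:1908.06782.

[6] N. A. Izobov and A. V. Il'in, *On the existence of linear differential systems with all positive characteristic exponents of the first approximation and with exponentially decaying perturbations and solutions* (Russian), Differ. Uravn. 57 (2021), 1450–1457.

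[7] N. A. Izobov and A. V. Il'in, *Linear version of the anti-Perron effect of change of positive characteristic exponents to negative ones* (Russian), Differ. Uravn. 58 (2022), 1443–1452.

[8] Y. Song, Y. Wang, J. Holloway and M. Krstic, *Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time*, Automatica 83 (2017), 243–251.

[9] J. Sun, *Linear quadratic optimal control problems with fixed terminal states and integral quadratic constraints*, arXiv:1705.03656.

[10] B. Zhou, *Finite-time stabilization of linear systems by bounded linear time-varying feedback*, Automatica 113 (2020).
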